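# ESTIMATING THE INTRA-CLUSTER CORRELATION OF NORMAL DATA WITHOUT CLUSTER LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel density estimate uses only the pooled observations. A window width that allows for clustering also needs the intra-cluster correlation, $\rho$, whose usual estimator requires cluster labels. This paper asks how well $\rho$ can be recovered from the pooled observations alone. The setting is the normal error components model with a known number $k$ of clusters of known size $m$, where $k,m\to\infty$ and $\log m/\log k\to\alpha<\infty$. The answer changes abruptly at $\rho=e^{-2\alpha}$. For $0<\rho<e^{-2\alpha}$, the locally asymptotically minimax standard error is $\sqrt6\,\rho\,\{\log(1/\rho)/\log m\}^{3/2}$, which does not depend on $k$. For $e^{-2\alpha}<\rho<1$, an error of $\exp(-c\sqrt{\log k\,\log\log k})$ is attainable, and only the constant $c$ can be improved.

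*Key Words:* Cluster sampling; Error components; Hermite polynomials; Minimax estimation; Unlabelled data.

*JEL Classification:* C13, C14, C42.

## 1. INTRODUCTION

Cluster identifiers are often removed from survey files before release. The analyst may know how many clusters were drawn, and how large they were, without knowing which observations belong together. A kernel density estimate can still be computed, since it ignores the labels. The correction for clustering proposed by Breunig (2001) cannot, since his window width depends on $\rho$ and he estimates $\rho$ from products of observations in the same cluster. Later work on kernel methods under cluster sampling, such as Shimizu (2024), also takes membership as known.

Breunig illustrates his method with normal error components data, and attributes the irregularities in his estimated curves to under-smoothing. In that model the marginal density is the same for every $\rho$. Clustering can show itself only in the random departures of the curve from that density. I ask whether $\rho$ can be read from these departures, and how accurately.

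Two groups of results are close to this question. The first concerns broken samples, in which the pairing of bivariate observations is lost (DeGroot and Goel (1980)). Bai and Hsing (2005) and Jiao, Wu, and Xu (2025) show that a fixed normal correlation of absolute value below one cannot then be consistently detected. Han and Niles-Weed (2024) bound the distance between a shuffled sample of independent, non-identical observations and an i.i.d. sample. Hennig (2021) shows that a correlation common to all observations cannot be identified from the data.

The second group concerns the unknown common variance of a normal mixture. Matias (2002) and Butucea and Matias (2005) obtain logarithmic rates under conditions that exclude a normal mixing law. Lindsay (1989) treats mixtures with $k$ components, and Wu and Yang (2020) obtain the rate $n^{-1/(2k)}$ for the variance when $k$ is fixed. That bound is uninformative when $k$ is a power of $n$. I know of no earlier rate, upper or lower, for the problem considered here.

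Below, I solve the problem for balanced normal clusters with $k,m\to\infty$ and $\log m/\log k\to\alpha<\infty$, except at the boundary $\rho=e^{-2\alpha}$. The pooled sample reveals about
$$J=\frac{\log m}{\log(1/\rho)}$$
Hermite moments of the $k$ unobserved cluster effects. When $J<\frac12\log k$, these moments behave like independent normal variables. The best asymptotic variance for $\rho$ is then $6\rho^2/J^3$, however many clusters are sampled. When $J>\frac12\log k$, the moments resolve the largest cluster effects individually. The error then falls faster than every power of $1/\log k$, though more slowly than every power of $1/k$. For a given cluster size, therefore, a sample with fewer clusters can be far more informative.

Section 2 constructs the estimators, with the mean and variance unknown. Section 3 proves matching lower bounds, which hold even if the mean and variance are known.

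## 2. ESTIMATION FROM THE POOLED SAMPLE

Suppose that $n=km$ observations are generated by
$$x_{ci}=\mu+\sigma\left(\sqrt\rho\,u_c+\sqrt{1-\rho}\,\varepsilon_{ci}\right),\qquad c\le k,\ i\le m,\tag{A1}$$
where $0<\rho<1$ and all $u_c,\varepsilon_{ci}$ are independent standard normal. Assume that
$$k\to\infty,\qquad m\to\infty,\qquad \log m/\log k\to\alpha\in[0,\infty).\tag{A2}$$
The analyst knows $k$ and $m$ and sees only the $n$ order statistics, which I call the pooled sample. A kernel estimate with known kernel and width carries exactly this information. Its Fourier transform determines the empirical characteristic function near zero, and hence everywhere.

Write $\rho=e^{-2t}$ and $L=\log k$. The estimators are invariant to location and scale, so I set $\mu=0$ and $\sigma=1$ in the proofs. Inequalities are asserted for large $k$, uniformly for $\rho$ in the compact set under consideration. The constants $c,C>0$ may change from line to line.

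Let $\phi$ be the standard normal density and $H_j$ its orthonormal Hermite polynomials. For a function $g$, let $\|g\|$ be its $L^2(\phi)$ norm and $g_j$ its Hermite coefficients, and put $Ag(y)=yg(y)-g'(y)$. I use the identities
$$H_j'=\sqrt jH_{j-1},\qquad AH_{j-1}=\sqrt jH_j,$$
the inequality $|H_j(y)|\le e^{y^2/4}$ (Indritz (1961)), and Mehler's formula
$$\sum_jz^jH_j(y)^2=(1-z^2)^{-1/2}e^{zy^2/(1+z)},\qquad 0<z<1.\tag1$$
With $\xi$ standard normal, the operator $T_\delta g(y)=Eg(e^{-\delta}y+\sqrt{1-e^{-2\delta}}\,\xi)$ satisfies $T_\delta H_j=e^{-j\delta}H_j$.

For $u=(u_1,\dots,u_k)$, put $\langle g,h\rangle_u=\sum_cg(u_c)h(u_c)$ and $|g|_u^2=\langle g,g\rangle_u$. Define
$$Z_j=Z_j(u)=\frac1{\sqrt k}\sum_cH_j(u_c),\qquad \hat Z_j=\frac{\sqrt k}{n}\sum_{c,i}H_j\!\left(\frac{x_{ci}-\bar x}{\hat\sigma}\right),\qquad j\ge1,$$
where $\bar x$ and $\hat\sigma$ are the sample mean and standard deviation. The $Z_j$ are unobserved and have mean zero and variance one. The $\hat Z_j$ are functions of the pooled sample.

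**Lemma 1**

*Let $0<b<1/2$, $d=\lfloor bL\rfloor$, and $G=(k^{-1}\langle H_i,H_j\rangle_u)_{0\le i,j\le d}$. There is $\kappa>0$ such that:*

*(i) $\sum_{j\le d}H_j(y)^2\le k^{1-8\kappa}$ whenever $y^2\le2(1+\kappa)L$;*

*(ii) $E\|G-I\|\le k^{-3\kappa}$, in operator norm;*

*(iii) there are independent standard normal $N_1,\dots,N_d$, independent of the $\varepsilon_{ci}$, with $E\sum_{j=1}^d(Z_j-N_j)^2\le k^{-\kappa}$.*

**Proof**

Choose $s>0$ with $\tau=\tanh(s/2)>sb$. Taking $z=e^{-s}$ in (1) bounds the sum in (i) by $C\exp\{sbL+(1-\tau)y^2/2\}$. For small $\kappa$ this gives (i). It also shows that the integral of the sum against $\phi$ over $y^2>2L$ is at most $k^{-8\kappa}$.

Split the vector $(H_j(u_c))_{j\le d}$ as $Y'+Y''$, according as $u_c^2\le2L$ or not. Then $|Y'|^2\le k^{1-8\kappa}$ and $E|Y''|^2\le k^{-8\kappa}$. The centred contribution of $Y'$ to $G$ has expected squared Frobenius norm at most $(d+1)k^{-8\kappa}$. That of $Y''$ has expected norm at most $2k^{-8\kappa}$. This proves (ii).

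Zhai (2018) shows that the normalized sum of $k$ centred i.i.d. vectors in $\mathbb R^d$, of length at most $\beta$, is within $5\sqrt d\,\beta(1+\log k)/\sqrt k$ of the normal law with the same covariance, in quadratic Wasserstein distance. Apply this to coordinates $1,\dots,d$ of $Y'-EY'$. Their covariance is within $2k^{-8\kappa}$ of the identity in trace norm. The centred normalized sum of the $Y''$ has mean square at most $k^{-8\kappa}$, and (iii) follows. ∎

**Lemma 2**

*If $3\le d=O(L)$ and $e^{2dt}\le m$, then*
$$\sum_{j=3}^d(e^{jt}\hat Z_j-Z_j)^2=O_p(e^{2dt}/m+d^5/k).$$

**Proof**

Let $Y_j=e^{jt}\sqrt k\,n^{-1}\sum H_j(x_{ci})$. Given $u$, the observations are independent and $E(Y_j\mid u)=Z_j$. Hence $E(Y_j-Z_j)^2\le e^{2jt}/m$, and $\max_{j\le d}|Y_j|=O_p(\sqrt d)$.

It remains to allow for standardization. Consider
$$M(z)=n^{-1}\sum\exp(e^tzx_{ci}-e^{2t}z^2/2)=1+k^{-1/2}\sum_{j\ge1}Y_jz^j/\sqrt{j!}.$$
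Standardizing replaces $Y_j$ by $e^{jt}\hat Z_j$, and $M(z)$ by $M(z/\hat\sigma)\exp(\beta_1z+\beta_2z^2)$. Here $\beta=\max(|\beta_1|,|\beta_2|,|\hat\sigma-1|)=O_p(k^{-1/2})$. For $\beta\le1$, the coefficient of $z^i$ in the exponential is at most $e^2\beta^{\lceil i/2\rceil}$ in absolute value. Compare coefficients of $z^j$ and use $j!/(j-i)!\le d^i$. Uniformly for $3\le j\le d$,
$$|e^{jt}\hat Z_j-Y_j|=O_p\!\left(d\beta\max_{i\le d}|Y_i|+\sqrt k\,d^2\beta^2\right)=O_p(d^2k^{-1/2}).\qquad∎$$

The lemmas suggest treating $\hat Z_j$ as $N(0,e^{-2jt})$. Let $\hat t_d$ be the root of the resulting likelihood equation,
$$\sum_{j=3}^dj\left(e^{2js}\hat Z_j^2-1\right)=0.\tag2$$
The left side increases in $s$. To choose $d$, put $\epsilon_m=(\log m)^{-1/2}$, take the pilot value $d_0=\lceil\sqrt{\log m}\rceil$, and set
$$\hat d=\max\left\{3,\left\lfloor\frac{(1-\epsilon_m)\log m}{2\hat t_{d_0}}\right\rfloor\right\},\qquad \hat\rho=\exp(-2\hat t_{\hat d}).$$

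**Theorem 1**

*Assume (A1) and (A2), and let $\rho\to\rho_0\in(0,e^{-2\alpha})$. With $J=\log m/\log(1/\rho_0)$,*
$$J^{3/2}(\hat\rho-\rho)\to N(0,6\rho_0^2)\quad\text{in distribution}.$$

**Proof**

First take a deterministic $d\to\infty$ such that $d\le bL$ for some $b<1/2$, and $e^{2dt}/m$ is smaller than every power of $1/d$. By the lemmas, $\sum_{j=3}^d(e^{jt}\hat Z_j-N_j)^2$ is also smaller than every such power, in probability. At $s=t+hd^{-3/2}$, the left side of (2) divided by $d^{3/2}$ is therefore
$$d^{-3/2}\sum_{j=3}^dj(N_j^2-1)+2hd^{-3}\sum_{j=3}^dj^2N_j^2+o_p(1).$$
This converges to $N(0,2/3)+2h/3$. Monotonicity gives
$$d^{3/2}(\hat t_d-t)\to N(0,3/2).\tag3$$
By Kolmogorov's maximal inequality, (3) remains true for a random index that is $d(1+o_p(1))$ and is at most $d$ with probability tending to one.

Applied to $d_0$, (3) gives $\hat t_{d_0}-t=o_p(\epsilon_m)$. Thus $\hat d$ is such a random index for $d=\lfloor(1-\epsilon_m/2)\log m/(2t)\rfloor$. This $d$ satisfies $e^{2dt}/m\le\exp(-\sqrt{\log m}/2)$. Also $d/L$ tends to $\alpha/\log(1/\rho_0)<1/2$. The delta method completes the proof. ∎

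**Corollary 1**

*Under (A1) and (A2), $\rho^\dagger=\exp(-2\hat t_{d_0})$ is consistent for every $\rho\in(0,1)$. The usual normal interval for $\mu$, with estimated variance $\hat\sigma^2\{1+(m-1)\rho^\dagger\}/n$, has asymptotically correct coverage.*

**Proof**

The application of (3) to $d_0$ does not restrict $\rho$, and $\bar x$ is normal with variance $\sigma^2\{1+(m-1)\rho\}/n$. ∎

Now let $\rho$ range over a compact interval $\mathcal R\subset(e^{-2\alpha},1)$. We can choose $b>1/2$ and $\eta>0$ such that, with $d=\lfloor bL\rfloor$, the sum in Lemma 2 is at most $k^{-2\eta}$ with probability tending to one. The pilot $\tilde t=\hat t_{\lfloor L/4\rfloor}$ has error $O_p(L^{-3/2})$ by (3).

Define $w$ by $k\Pr(\xi>w)=L^{1/4}$, so that $w^2=2L-O(\log L)$, $w^2\le 2L$, and $k\phi(w)\le CL^{3/4}$. Put $y_1=\log L/(8\sqrt L)$. Let $\mathcal U$ be the set of $u\in\mathbb R^k$ with the following properties.

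(U1) $\sum_{j\ge1}j^{-2}Z_j(u)^2\le L$.

(U2) At most $2L^{1/4}$ coordinates exceed $w$. These are at least $L^{-2}$ apart from each other and from $w$.

(U3) $w+y_1\le\max_cu_c\le w+1$.

The true $u$ belongs to $\mathcal U$ with probability tending to one. Markov's inequality gives (U1), and Chebyshev's gives the count in (U2). The expected number of violations of the separation is $O(1/L)$. The expected number of coordinates above $w+y_1$ is $L^{1/4-\sqrt2/8+o(1)}\to\infty$, while the expected number above $w+1$ tends to zero.

Call $s$ *admissible* if $|s-\tilde t|\le1/L$ and some $u\in\mathcal U$ satisfies
$$\sum_{j=3}^d\{e^{js}\hat Z_j-Z_j(u)\}^2\le k^{-2\eta}.$$
Let $\check t$ be the infimum of the admissible values, or $\tilde t$ if there are none, and put $\check\rho=e^{-2\check t}$.

**Theorem 2**

*Assume (A1) and (A2), and let $\mathcal R$ be a compact interval in $(e^{-2\alpha},1)$. There is $c>0$ such that*
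$$\sup_{\rho\in\mathcal R}\Pr\left\{|\check\rho-\rho|>\exp\left(-c\sqrt{\log k\,\log\log k}\right)\right\}\to0.$$

**Proof**

The true $t$ is admissible with probability tending to one. It therefore suffices to bound the distance between two admissible values $s$ and $s+\delta$, where $0<\delta\le2/L$. Let their configurations be $u$ and $u'$. For $g$ with $\sum j^2g_j^2<\infty$, put
$$\Delta(g)=\sum_cT_\delta g(u'_c)-\sum_cg(u_c)=\sqrt k\sum_{j\ge1}g_j\{e^{-j\delta}Z_j(u')-Z_j(u)\}.$$
The Hermite series converges pointwise by Indritz's inequality. The terms in braces with $3\le j\le d$ have Euclidean norm at most $2k^{-\eta}$.

As in Lindsay (1989), I use a test function with double zeros at atoms, but here only at the few largest atoms. An additional factor, bounded to the left of $w$ and rapidly increasing to the right, separates them from the rest. For a small fixed $\epsilon>0$, let
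$$Q(y)=y^2\prod_{u_c>w}(y+w-u_c)^2,\qquad R(y)=Q(y)\cosh(\epsilon L^{3/4}\sqrt y),$$
and define $\psi(w+y)=e^{wy/2}R(y)$. Write $\psi=\psi^-+\psi^+$ for its parts to the left and right of $w$.

*Step 1: $\Delta(\psi)\to0$.* The function $R$ is entire. Young's inequality gives $L^{3/4}\sqrt{|z|}\le L+|z|^2$, and $Q$ has degree $O(L^{1/4})$ with zeros in $[0,1]$. Hence $|R(z)|\le\exp\{2\epsilon(L+|z|^2)\}$ for complex $z$. Moreover,
$$\sum_j\psi_j\frac{z^j}{\sqrt{j!}}=E\psi(\xi+z)=e^{wz/2-3w^2/8}\,ER(\xi+z-w/2).$$
Cauchy's estimate on $|z|=\sqrt j$ and Stirling's formula give
$$\sqrt k\,|\psi_j|\le\exp\left\{-\tfrac12(\sqrt j-w/2)^2+C\epsilon(L+j)\right\},\qquad j\ge1,\tag4$$
with $C$ independent of $\epsilon$.

For small $\epsilon$, the right side is at most $k^{-1/5}$ when $j\le2$, and at most $k^{\eta/2}$ when $j\le d$. When $j>d$ it is at most $e^{-cj}$, because $w^2/4\le L/2$ and $b>1/2$. Use admissibility for $3\le j\le d$ and (U1) for the other indices. It follows that $\Delta(\psi)\to0$, uniformly over the configurations.

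*Step 2: the left part.* The double zero at $w$ makes $\psi^-$ continuously differentiable, with an absolutely continuous derivative. Since $AH_j'=jH_j$, (U1) gives
$$|\Delta(\psi^-)|\le2\sqrt{kL}\,\|A(\psi^-)'\|.$$
For $y\le0$ the hyperbolic cosine becomes a cosine. It and its first two derivatives in $y$ are bounded by a power of $L$. Also $k\phi(w+y)e^{wy}=k\phi(w)e^{-y^2/2}$. Thus
$$|\Delta(\psi^-)|^2\le L^C\int(1+|y|)^{2\deg Q+2}e^{-y^2/2}dy\le\exp(CL^{1/4}\log L).$$

*Step 3: the right part.* The function $\psi^+$ is non-negative and vanishes at every $u_c$. Hence $\Delta(\psi^+)\ge E\psi^+(X)$, where
$$X=e^{-\delta}\max_cu_c'+\sqrt{1-e^{-2\delta}}\,\xi.$$
The standard deviation of $X$ lies between $\sqrt\delta$ and $2/\sqrt L$, and its mean is at least $w+y_1-C/\sqrt L$. So, with probability at least $1/2$, $X-w$ exceeds $y_1/2$ and is at least $\sqrt\delta/L$ from every zero of $Q$. By (U2), all zeros except the nearest are at least $L^{-2}/2$ away. Consequently,
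$$\Delta(\psi^+)\ge\delta\exp\left\{\tfrac14\epsilon\sqrt{L\log L}-CL^{1/4}\log L\right\}.$$
Since $\Delta(\psi^+)=\Delta(\psi)-\Delta(\psi^-)$, the three steps give $\delta\le\exp(-\epsilon\sqrt{L\log L}/5)$. ∎

## 3. LOWER BOUNDS

In this section $\mu=0$ and $\sigma=1$ are known. The idea is to offset a change in $t$ by moving the cluster effects so that the pooled sample hardly changes. Information about $t$ is then limited by how much this motion disturbs the normal law of $u$. Integration by parts along a chosen vector field is a familiar way to bound the information in a marginal law; see Artstein et al. (2004).

Given $u$, the observations in cluster $c$ have density $p_c=\phi\sum_je^{-jt}H_j(u_c)H_j$. For $v\in\mathbb R^k$, put $q_c=(\partial_t+v_c\partial_{u_c})p_c$, and let $\bar p,\bar q$ be the averages over clusters. Then
$$\bar q/\phi=\sum_{j\ge1}e^{-jt}r_jH_j,\qquad r_j=\frac{\sqrt j}{k}\sum_cv_cH_{j-1}(u_c)-\frac{jZ_j}{\sqrt k}.\tag5$$

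Fix an integer $d$ and put $\Lambda_u(g)=\sum_cAg(u_c)$. Let $g^*$ be the polynomial of degree below $d$ satisfying
$$\langle g^*,g\rangle_u=\Lambda_u(g)\quad\text{for all $g$ of degree below $d$}.\tag6$$
This is a score matching equation in the sense of Hyvärinen (2005). With $v_c=g^*(u_c)$, we have $r_1=\dots=r_d=0$.

The disturbance to the law of $u$ is $S=\sum_c(u_cv_c-\partial_{u_c}v_c)$. Differentiating (6) gives
$$\langle\partial_{u_c}g^*,g\rangle_u=(Ag)'(u_c)-(g^*g)'(u_c).$$
Let $e_1,\dots,e_d$ be an orthonormal basis of the polynomials of degree below $d$ for $\langle\cdot,\cdot\rangle_u$. Then
$$S=\Lambda_u(g^*)-\sum_i\langle(Ae_i)',e_i\rangle_u+\sum_i\langle(g^*e_i)',e_i\rangle_u.$$
The first term is $|v|^2$. The second sum is the trace of $g\mapsto(Ag)'$, whose eigenvalues are $1,\dots,d$. If $\beta_u$ is the norm of differentiation on these polynomials under $|\cdot|_u$, it follows that
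$$\left|S-|v|^2+\tfrac12d(d+1)\right|\le d\left\{\max_c|g^{*\prime}(u_c)|+\beta_u\max_c|v_c|\right\}.\tag7$$

Let $\mathcal D$ be the derivative, along $\partial_t+v\cdot\nabla_u$, of the conditional density of the randomly permuted sample. Let $\chi(u)\in[0,1]$ be Lipschitz, with compact support on which (6) is non-singular. For a function $\Theta$ of the pooled sample with $|\Theta|\le1$, normal integration by parts gives
$$\left|\frac d{dt}E(\chi\Theta)+E(\chi S\Theta)\right|\le E\left\{\chi\|\mathcal D\|_1+|v\cdot\nabla\chi|\right\}.\tag8$$

Because every cluster has exactly $m$ members, the pooled sample is not an i.i.d. sample from $\bar p$. The next lemma handles this. It adapts to derivatives the complex normal representation and the symmetric polynomial bound of Han and Niles-Weed (2024).

**Lemma 3**

*Let $p_1,\dots,p_n$ be densities with positive average $\bar p$. Let $q_1,\dots,q_n$ integrate to zero and have average $\bar q$, and write $\|q\|_*^2=\int q^2/\bar p$. Suppose that the matrix*
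$$\Gamma_{ij}=n^{-1}\int(p_i-\bar p)(p_j-\bar p)/\bar p$$
*has norm at most $\lambda<1$ and trace at most $\tau$. Then the symmetrization $\mathcal D$ of $\sum_iq_i(x_i)\prod_{j\ne i}p_j(x_j)$ satisfies*
$$\|\mathcal D\|_1^2\le C(\lambda,\tau)\left\{n\|\bar q\|_*^2+n^{-1}\sum_i\|q_i\|_*^2\right\}.$$

**Proof**

Let $y_i,z_i$ be jointly circular complex normal variables, with the same inner products as $q_i/\bar p$ and $p_i/\bar p-1$ in $L^2(\bar p)$. Then $\sum z_i=0$. Put $U=n^{-1}\sum|y_i|^2$ and $V=n^{-1}\sum|z_i|^2$.

Divide $\mathcal D$ by $\prod\bar p(x_i)$ and expand each $p_j/\bar p$ about one. Terms involving different subsets of the arguments are orthogonal. Wick's formula then gives
$$\|\mathcal D\|_1^2\le\int\frac{\mathcal D^2}{\prod\bar p(x_i)}=\sum_{l=1}^n\frac{E|a_l|^2}{l!\binom nl},$$
where $a_l$ is the coefficient of $\zeta^{l-1}$ in
$$\sum_iy_i\prod_{j\ne i}(1+\zeta z_j)=n\bar y\prod_j(1+\zeta z_j)-\zeta\sum_iy_iz_i\prod_{j\ne i}(1+\zeta z_j).$$

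By the arithmetic-geometric mean inequality, the squared moduli of the products on the right are at most $(1+|\zeta|^2V)^n$ and $e(1+|\zeta|^2V)^{n-1}$. Also, for $0\le a\le N$,
$$\inf_{r>0}r^{-a}(1+rV)^N\le4(a+1)\tbinom NaV^a,$$
since a binomial variable with integer mean $a$ takes its modal value $a$ with probability at least $1/(4a+4)$. Cauchy's estimate therefore yields
$$|a_l|^2\le Cl\,n^2V^{l-1}\left\{|\bar y|^2\tbinom n{l-1}+U\tbinom{n-1}{l-2}\right\}\le Cl^4\tbinom nlV^{l-1}(n|\bar y|^2+U).$$
Summing over $l$,
$$\|\mathcal D\|_1^2\le CE\{(n|\bar y|^2+U)(1+V)^3e^V\}.$$

Finally, $V$ is a sum of independent standard exponentials weighted by the eigenvalues of $\Gamma$. Thus $Ee^{\theta V}\le\exp\{\theta\tau/(1-\theta\lambda)\}$ for $1<\theta<1/\lambda$. Hölder's inequality and the equivalence of normal moments finish the proof. ∎

To apply the lemma, fix $\rho_0\in(0,1)$. Take $b,G,\kappa$ as in Lemma 1, and choose $a$ with $1<a<(1+\rho_0)/(2\rho_0)$. For a sufficiently small $\eta\in(0,\kappa)$, let $\mathcal V$ be the set of $u$ satisfying
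$$\sum_ce^{u_c^2/2}\le k^{1+\eta},\qquad\|G-I\|\le k^{-2\kappa},\qquad\sum_{j\ge1}j^{-4}Z_j^2\le k^\eta.\tag9$$

**Lemma 4**

*We have $\Pr(u\notin\mathcal V)\le k^{-\eta/3}$. At every point within Euclidean distance $1/L$ of $\mathcal V$, (9) holds with its right sides doubled. At such points, for every $v$ and all $\rho$ near $\rho_0$,*
$$\|\mathcal D\|_1\le C\left(1+\max_c|v_c|\right)+Cn\|\bar q/\phi\|.\tag{10}$$
*If $a>1+\alpha$, the factor $n$ may be replaced by $\sqrt n$.*

**Proof**

For the first condition in (9), truncate at $u_c^2\le(2+\eta)L$ and use Markov's inequality. For the other two, use Lemma 1(ii) and $EZ_j^2=1$.

A displacement of length $1/L$ multiplies the first sum by $1+o(1)$. Indritz's inequality then gives $|H_j|_u^2\le2k^{1+\eta}$ for all $j$ throughout the displacement. By the mean value theorem, $Z_j$ changes by at most $\sqrt{2j}\,k^{\eta/2}/L$. By Lemma 1(i), $k^{-1/2}|g|_u$ changes by $O(k^{-4\kappa})\|g\|$ when $\deg g\le bL$. This proves the doubled bounds.

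Let $O=\{x:x^2>2aL\}$. Choose $z>\rho_0$ with $2az/(1+z)<1$. Outside $O$, Cauchy–Schwarz and (1) give
$$|\bar p/\phi-1|^2\le2k^{\eta-1}\sum_jj^4\rho^jH_j(x)^2\le Ck^{\eta-1+2az/(1+z)}\to0.$$
Direct integration gives $\int e^{x^2/2}p_c=\rho^{-1/2}e^{u_c^2/2}$, so
$$\int_Ox^4\bar p\le CL^2k^{\eta-a}=o(1/k).\tag{11}$$
Also, $k^{-1}|H_j|_u^2$ is at most $2$ for $j\le bL$ and at most $2k^\eta$ for all $j$. For small $\eta$, the sum $\sum_j(1+j^2)\rho^jk^{-1}|H_j|_u^2$ is therefore bounded, and its part with $j>bL$ tends to zero.

Apply Lemma 3 with each $p_c,q_c$ repeated $m$ times. The non-zero eigenvalues of $\Gamma$ are those of its $k\times k$ analogue, which annihilates constant vectors. For a unit vector $(f_c)$ with $\sum f_c=0$, its quadratic form is
$$\frac1k\int\frac{(\sum f_cp_c)^2}{\bar p}\le\frac{1+o(1)}k\sum_{j\ge1}\rho^j\Big(\sum_cf_cH_j(u_c)\Big)^2+k\int_O\bar p\le\rho+o(1).$$
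The last step uses $\|G\|\le1+o(1)$ for $j\le bL$. The same division of the integral bounds the trace by a constant.

Put $v_*=1+\max|v_c|$. On $O$, differentiation of the normal density gives $|q_c|\le Cv_*x^2p_c$. Together with $p_c\le k\bar p$, (11), and the Hermite expansion of $q_c/\phi$, this gives
$$k^{-1}\sum_c\|q_c\|_*^2\le Cv_*^2,\qquad \|\bar q\|_*^2\le2\|\bar q/\phi\|^2+Cv_*^2L^2k^{\eta-a}.$$
If $a>1+\alpha$, then $nL^2k^{\eta-a}\to0$ for small $\eta$, and Lemma 3 gives the version with $\sqrt n$. In general, apply Lemma 3 to $q_c-\bar q$. The remaining part of $\mathcal D$ has $L^1$ norm at most $n\|\bar q\|_1\le n\|\bar q/\phi\|$. ∎

**Theorem 3**

*Assume (A1) and (A2). Let $0<\rho_0<e^{-2\alpha}$ and $J=\log m/\log(1/\rho_0)$. With the infimum taken over all estimators based on the pooled sample,*
$$\lim_{M\to\infty}\liminf_{k\to\infty}\ \inf_{\tilde\rho}\ \sup_{|\rho-\rho_0|\le MJ^{-3/2}}E\min\{J^3(\tilde\rho-\rho)^2,4M^2\}=6\rho_0^2.$$

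**Proof**

Theorem 1 gives the upper bound. For the lower bound, take $d=\lceil(1+\epsilon)J\rceil$, with $\epsilon>0$ so small that $d\le bL$ for some $b<1/2$. Since
$$1+\alpha<1+\tfrac12\log(1/\rho_0)\le(1+\rho_0)/(2\rho_0),$$
we may take $a>1+\alpha$ in Lemma 4. Set $\chi=\{1-L\operatorname{dist}(u,\mathcal V)\}_+$, so that $E\chi\to1$.

Let $\gamma=(\sqrt jZ_j)_{1\le j\le d}$, and let $G_d$ be the leading $d\times d$ block of $G$. By (6),
$$g^*=k^{-1/2}\sum_{j=1}^d(G_d^{-1}\gamma)_jH_{j-1},\qquad|v|^2=\gamma^\top G_d^{-1}\gamma.$$
On the support of $\chi$ we have $|\gamma|^2\le2d^5k^\eta$ and $\beta_u\le2\sqrt d$. Lemma 1(i) bounds $|g^*(u_c)|$ and $|g^{*\prime}(u_c)|$ by $C\sqrt d\,|\gamma|k^{-4\kappa}$. Hence (7) gives $S=\sum_{j\le d}j(Z_j^2-1)+o(1)$ uniformly there. By Lemma 1(iii),
$$E\chi|S-S_0|\to0,\qquad S_0=\sum_{j=1}^dj(N_j^2-1).$$

Next consider the right side of (8). Since $\nabla\chi=0$ almost everywhere on $\mathcal V$,
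$$E|v\cdot\nabla\chi|\le CL\{E|\gamma|^2\Pr(u\notin\mathcal V)\}^{1/2}\to0.$$
From (5),
$$n\|\bar q/\phi\|^2\le2m\sum_{j>d}\rho^j\left\{j|v|^2k^{-1}|H_{j-1}|_u^2+j^2Z_j^2\right\}.$$
Use $E\chi|v|^2\le Cd^2$, $E|H_{j-1}|_u^2=k$, and Cauchy–Schwarz. This yields
$$E\chi\sqrt n\|\bar q/\phi\|\le Cd^{3/2}(m\rho^d)^{1/2}\to0,$$
because $m\rho^d\le m^{-\epsilon/2}$ on the interval considered. Lemma 4 and (8) now give
$$\frac d{dt}E(\chi\Theta)=-E(\chi S_0\Theta)+O(1),\tag{12}$$
uniformly over that interval and over $|\Theta|\le1$.

The rest is the van Trees argument (Gill and Levit (1995)), with a remainder. Put $h=J^{3/2}(\rho-\rho_0)$. Project any estimator $\hat h$ onto $[-M,M]$, which does not increase the truncated loss. With $S_1=S_0/(2\rho J^{3/2})$, (12) gives
$$\frac d{dh}E\{\chi(\hat h-h)\}=-E\chi+E\{\chi(\hat h-h)S_1\}+o(1).$$
Integrate against $\varpi(h)=M^{-1}\cos^2(\pi h/2M)$ on $[-M,M]$ to obtain
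$$1+o(1)=\int E\{\chi(\hat h-h)(S_1+\varpi'/\varpi)\}\,\varpi\,dh.$$
Here $ES_1=0$, $ES_1^2\to(1+\epsilon)^3/(6\rho_0^2)$, and $\int\varpi'^2/\varpi=\pi^2/M^2$. By Cauchy–Schwarz,
$$\int E(\hat h-h)^2\varpi\,dh\ge\left\{\frac{(1+\epsilon)^3}{6\rho_0^2}+\frac{\pi^2}{M^2}\right\}^{-1}-o(1).$$
Let $\epsilon\to0$ and $M\to\infty$. ∎

Above the threshold the Gram matrix of the required degree is no longer close to the identity. Equation (6) can still be solved, at a cost determined by the most extreme clusters.

**Theorem 4**

*Assume (A1) and (A2), and fix $\rho_0\in(0,1)$. There is $C$ such that, if*
$$|\rho-\rho_0|\le\exp\left(-C\sqrt{\log k\,\log\log k}\right),$$
*then the total variation distance between the laws of the pooled sample under $\rho$ and $\rho_0$ tends to zero. Hence Theorem 2 can be improved only in the constant $c$.*

**Proof**

Take $d=\lceil DL\rceil$, with $D$ so large that $n\rho^{d/2}\le1/k$ near $\rho_0$. Put $B=\exp(C_0\sqrt{L\log L})$. I first show that, for large $C_0$ and with probability tending to one,
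$$|g'|_u\le B|g|_u\quad(\deg g\le d),\qquad|\Lambda_u(g)|\le B|g|_u\quad(\deg g<d).\tag{13}$$

Three classical inequalities are needed; see Borwein and Erdélyi (1995). For a polynomial of degree at most $d$ on an interval of length $\ell$,
$$\sup g^2\le\frac{(d+1)^2}{\ell}\int g^2,\qquad\int g'^2\le\frac{Cd^4}{\ell^2}\int g^2.$$
If the interval is dilated about its centre by a factor $1+\epsilon$, then $\sup|g|$ increases by a factor of at most $e^{d\sqrt{2\epsilon}}$.

Define $w_1>0$ by $k\phi(w_1)=L^{10}$. Let $W=[-w_1,w_1]$ and $|g|_W^2=k\int_Wg^2\phi$. The first inequality gives $\sup_Wg^2\le L^{-7}|g|_W^2$. Apply the second on subintervals of length about $1/w_1$, where $\phi$ varies by a bounded factor. This gives $|g'|_W\le L^3|g|_W$.

Let $(f_i)$ be an orthonormal basis of the polynomials of degree at most $d$ for $|\cdot|_W$. Then $\sum f_i^2\le L^{-7}$ on $W$. The matrix $(\sum_{u_c\in W}f_i(u_c)f_j(u_c))$ has mean $I$ and expected squared Frobenius deviation at most $(d+1)L^{-7}$. The vector $(\sum_{u_c\in W}f_i(u_c))$ has total variance at most $d+1$. So, with probability tending to one, every such polynomial satisfies
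$$\tfrac12|g|_W^2\le\sum_{u_c\in W}g(u_c)^2\le2|g|_W^2,\qquad\Big|\sum_{u_c\in W}g(u_c)-k\int_Wg\phi\Big|\le L|g|_W.$$

With probability tending to one, at most $L^{10}$ coordinates lie outside $W$, and all satisfy
$$|u_c|\le\sqrt{2L}=w_1\{1+O(\log L/L)\}.$$
At these coordinates the third inequality gives $|g(u_c)|\le e^{C\sqrt{L\log L}}|g|_W$. Finally,
$$k\int_W(Ag)\phi=-L^{10}\{g(w_1)-g(-w_1)\}.$$
Applying these bounds to $g$, $g'$ and $Ag$ proves (13).

Let $\mathcal V'$ be the part of $\mathcal V$ where (13) holds, taking $b=1/4$ in the definition of $\mathcal V$. Put $\chi=\{1-4B\operatorname{dist}(u,\mathcal V')\}_+$. If $u\in\mathcal V'$ and $|u'-u|\le1/(4B)$, Taylor's formula and (13) bound both the $\ell^1$ and $\ell^2$ norms of $(g(u'_c)-g(u_c))_c$ by
$$\sum_{i\ge1}\frac{|g^{(i)}|_u}{(4B)^ii!}\le\tfrac12|g|_u\qquad(\deg g\le d).$$
Since $|Ag|_u\le2B|g|_u$, it follows that (13) holds on the support of $\chi$ with $4B$ in place of $B$. In particular, (6) is non-singular there.

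On that support, $|v|\le4B$ and $|v\cdot\nabla\chi|\le16B^2$. By (7), $|S|\le CdB^2$. By (5), $|r_j|\le CjBk^{\eta/2}$, so the choice of $D$ makes $n\|\bar q/\phi\|\to0$. Thus (10) gives $\|\mathcal D\|_1\le CB$, and (8) yields
$$\left|\frac d{dt}E(\chi\Theta)\right|\le B^3.$$
A change of $O(B^{-4})$ in $t$ therefore changes $E\Theta$ by at most $O(1/B)+2(1-E\chi)$. This tends to zero uniformly over $|\Theta|\le1$. ∎

## 4. NUMERICAL PROPERTIES

Table 1 evaluates the standard error of Theorem 1, together with the number of clusters $k^*=e^{2J}$ that separates the two regimes. The standard error applies to designs with $k$ well above $k^*$. The entries come from the asymptotic formulas and are not simulation results.

*Table 1.* Asymptotic Standard Error without Labels

| $\rho$ | $m$ | $J$ | $\sqrt6\rho J^{-3/2}$ | $k^*$ |
|---|---|---|---|---|
| 0.2 | 20 | 1.86 | 0.193 | 41 |
| 0.2 | 100 | 2.86 | 0.101 | 310 |
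| 0.2 | 1000 | 4.29 | 0.055 | 5,300 |
| 0.4 | 20 | 3.27 | 0.166 | 690 |
| 0.4 | 100 | 5.03 | 0.087 | 23,000 |
| 0.4 | 1000 | 7.54 | 0.047 | 3,500,000 |

Breunig's simulation has $k=500$ and $m=20$, for which $\exp(-2\log m/\log k)=0.38$. His three values, $\rho=0.2$, $0.4$ and $0.6$, thus lie below, near and above the threshold. At such cluster sizes $J$ is small, so the table indicates only orders of magnitude. With labels, the error in estimating $\rho$ would be of order $k^{-1/2}$.

## 5. CONCLUSION

In the balanced normal error components model, with $k,m\to\infty$ and $\log m/\log k\to\alpha<\infty$, the intra-cluster correlation can be estimated consistently without labels. The design effect of the mean, and any window width with a positive continuous factor depending on $\rho$, can then be estimated with vanishing relative error. Below $\rho=e^{-2\alpha}$, precision depends on the logarithm of the cluster size, and sampling more clusters does not improve it to first order. Above that value, the extreme clusters can be resolved and the error is $\exp(-c\sqrt{\log k\,\log\log k})$, up to the choice of $c$.

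The best value of $c$ and the exact rate on the boundary are not determined here. The estimator of Theorem 2 establishes a rate and is not proposed as a practical algorithm. Both estimators rely on normality, and unequal cluster sizes and non-normal components remain to be studied.
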